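# Approaching Capacity by Idealized Carrier Sensing in Spatially Continuous Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users arrive as a Poisson process at random points of a continuous space, send one packet of exponential length, and leave. We give a protocol in which each user relies only on idealized carrier sensing and private timers. Suppose that the interference constraints are measurable, that subsets of admissible sets are admissible, and that pairwise compatible sets have bounded size. Then every load strictly below the capacity of centralized scheduling is stabilized by a suitable choice of the protocol's three parameters. For the protocol model on a bounded planar region, parameters depending only on $\epsilon$ stabilize all arrival densities up to $1-\epsilon$ times the hexagonal packing density, with a mean delay bound independent of the region. The proof combines an exact description of the waiting users with an entropy estimate and two Lyapunov functions.

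## 1 Introduction

We study distributed medium access for users that appear at arbitrary points of a continuous space and leave after a single packet. Interference allows only certain sets of users, called *admissible*, to transmit together. The question is how much of the capacity of such a system can be reached without a scheduler.

Bouman, Borst and van Leeuwaarden [1] analyzed the rule that serves a uniformly chosen admissible set in each time slot. They proved that it is stable whenever scheduling based on some finite partition of the space has spare capacity. Their rule needs a global view of the users. They singled out a distributed counterpart as essential in practice, and suggested carrier-sense multiple access (CSMA) as a starting point.

We give such a counterpart in the usual continuous-time model of CSMA, with Poisson arrivals, exponential packet lengths and perfect, instantaneous sensing. A new user runs ordinary CSMA with a long back-off. If it finds the channel almost always busy, it becomes more cautious and transmits only after a long idle period. Users need no identities, locations, common clock or backlog information, and they exchange no messages. The main theorem has two consequences.

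1. Consider any measurable constraints for which subsets of admissible sets are admissible and pairwise compatible sets have bounded size. If any scheduler at all can carry a slightly larger load, then the protocol, with suitable parameters, is stable and has finite mean delay. No partition or smoothness assumption is needed.
2. Consider the protocol model with exclusion distance $r$ on a bounded planar region. Parameters depending only on $\epsilon$ stabilize every arrival density up to $(1-\epsilon)\,2/(\sqrt3r^2)$, and the mean delay is bounded independently of the region. No scheduler can improve the constant $2/\sqrt3$.

In both cases the parameters depend on the gap to capacity. We do not claim that a single choice works at all subcritical loads.

Throughput results for CSMA have concerned finitely many persistent nodes, each of which adapts to its own queue or traffic history [2, 3, 4, 5]. A user with one packet has neither. Bonald and Feuillet [6] allow transient users with equal back-off rates, but take finitely many links and assume a separation of time scales. That assumption matters, since queue-based rules that are too aggressive can be unstable without it [7]. Mean-field limits with slow back-off and a continuum of locations are studied in [8]. Delay bounds independent of the network size have been obtained for persistent nodes by decomposing the graph [9], and for grids by periodic resets, under mean-field assumptions [10].

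In continuous space, the disciplines of [1, 11] are centralized, as are the discretized policies of [12] for jobs with continuous resource requirements. The Poisson hail models [13, 14] use a local first-come-first-served rule and study the threshold of that rule. To our knowledge, no carrier-sense protocol was previously known to approach capacity with transient users in a continuum.

The main difficulty is that a large backlog makes the set of transmitting users mix slowly, while new users keep disturbing it. The cautious mode caps the intensity of ordinary attempts whatever the backlog. We describe this intensity exactly, and adapt the entropy argument of Holley and Stroock [15] to show that the transmitting set is locally close to equilibrium. A local version of the $x\log x$ Lyapunov function of [1] then shows that the cap is rarely needed. The few cautious users are handled by the quadratic Lyapunov function known from maximal scheduling [16, 17].

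Section 2 defines the model and the protocol. Section 3 states the main theorem and derives the two consequences. Section 4 proves the theorem, and Section 5 discusses its limits. Appendix A collects preliminary results, and Appendix B proves the local equilibrium estimate.

## 2 Model description

Let $H$ be a standard Borel space and $\lambda$ a finite nonzero measure on $H$. Users arrive to an initially empty system as a Poisson process with intensity $dt\,\lambda(dx)$. Packet lengths are independent and exponential with mean one.

Let $\Psi$ be the space of finite counting measures on $H$, regarded as sets with multiplicities. We write $S+x$ for $S$ with the point $x$ added, and $S|_B$ for the part of $S$ in $B$. A measurable function $F:\Psi\to\{0,1\}$ indicates the admissible sets. Throughout, sets with at most one point are admissible, and so are subsets of admissible sets.

**The protocol.** Let $S_t$ be the set of transmitting users, and put $f_t(x)=F(S_t+x)$. A waiting user at $x$ is *free* if $f_t(x)=1$. It observes this bit and nothing else about the other users. In the protocol model, a set is admissible when its points are at mutual distances at least $r$, and the bit says that no transmitter is closer than $r$.

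Fix parameters $n\ge1$ and $b\ge\tau\ge1$. A waiting user is in one of two modes.

- On arrival it is *contending* and has a Poisson clock of rate $1/b$. At a ring, it starts transmitting if it is free. If it is not free, its age is at least $b$, and it has been free for less than a fraction $1/n$ of its age, then it *switches* permanently to the second mode.
- After switching it is *deferring* and has a Poisson clock of rate one. At a ring, it starts transmitting if it has been free throughout the preceding $\tau$ time units.

Transmissions are not interrupted, and a user leaves when its transmission ends.

**Stability and capacity.** The system is *stable* if the time between successive returns to the empty state has finite mean. The *mean delay* is the long-run average, over users, of the time from arrival to departure.

For comparison, a *scheduler* is any measurable rule that serves an admissible set of the users present at each time. It may be centralized, interrupt transmissions and know the future. An arrival measure is *supportable* if under some scheduler the expected unfinished work at time $t$ is $o(t)$.

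**Partition functions.** For measurable $B\subseteq H$ and bounded measurable $z\ge0$, define a measure on configurations in $B$ by

$$
\int\phi\,d\Pi_{B,z}=\sum_{i\ge0}\frac1{i!}\int_{B^i}\phi(x_1+\dots+x_i)\prod_{l=1}^i z(x_l)\,\lambda(dx_l).
$$

Its total mass is $e^{z(B)}$, where $z(B)=\int_Bz\,d\lambda$. Put $\Xi_B(z)=\int F\,d\Pi_{B,z}$. The definition gives

$$
\int\sum_{x\in S}\phi(S-x,x)\,\Pi_{B,z}(dS)=\int\!\!\int_B\phi(S,x)z(x)\,\lambda(dx)\,\Pi_{B,z}(dS).\tag{1}
$$

Expanding $\prod_l(1+z(x_l))$, and using that subsets of admissible sets are admissible, gives

$$
\Xi_B(1+z)\le e^{\lambda(B)}\,\Xi_B(z).\tag{2}
$$

**Cells.** To state bounds that do not depend on the network size, divide $H$ into measurable cells $H_k$, $k\in\mathbb Z^2$, all but finitely many of them empty. A single nonempty cell is allowed, so this puts no restriction on $H$. With $|\cdot|$ the maximum norm, define the boxes $B_j(o)=\bigcup_{|k-o|\le j}H_k$, and write $|B_j|=(2j+1)^2$. We use three conditions, with constants $m\in\mathbb N$ and $K,\epsilon>0$.

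- **(A1)** If $S$ is admissible and $x\in H_k$, then $F(S+x)=F(S|_{B_1(k)}+x)$.
- **(A2)** For each $k$, $\lambda(H_k)\le m$, and among any $m+1$ points of $H_k$, not necessarily distinct, some pair is inadmissible.
- **(A3)** For every box $B$ and every bounded measurable $z\ge0$,
$$
\log\Xi_B(z)\ge(1+\epsilon)\int_B\log(1+z)\,d\lambda-K|B|.
$$

Condition (A1) says that interference is local, and is automatic for a single cell. Condition (A3) is a dual form of having spare capacity, as the corollaries below show.

## 3 Main result

The following theorem is proved at the end of Section 4.

**Theorem 3.1.** *For all $m,K,\epsilon$ there are parameters $n,\tau,b$ and a constant $C<\infty$ such that every system satisfying (A1)–(A3) is stable under the protocol and has mean delay at most $C$.*

To see the connection with [1], imagine a fixed population of contending users that never leave or switch. In equilibrium, an admissible set $S$ would transmit with probability proportional to $b^{-|S|}$. This is a weighted form of random admissible-set scheduling. The proof shows that the actual system is locally close enough to such an equilibrium.

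The first corollary compares the protocol with all schedulers.

**Corollary 3.2.** *There is a fixed sequence of parameter triples with the following property. Suppose that the sets in $\Psi$ all of whose pairs are admissible have bounded size, and that $c\lambda$ is supportable for some $c>1$. Then, for all but finitely many triples in the sequence, the system is stable with finite mean delay.*

*Proof.* Let the $i$-th triple be the one given by Theorem 3.1 for $m=K=i$ and $\epsilon=1/i$. Take a single cell. Conditions (A1) and (A2) hold for large $m$, so it suffices to verify (A3) for $B=H$ and some $K,\epsilon$.

Write $c=1+2\epsilon$. Under a scheduler supporting $c\lambda$, let $\Sigma_t$ be the set served at a uniform time in $[0,t]$. Comparing served and arrived work shows that the intensity measure of $\Sigma_t$ is at most $c\lambda$, and that its total mass tends to $c\lambda(H)$. By the Mecke equation (Appendix A), almost surely no finite set of arrivals lies in a given $\Pi_{H,1}$-null set. Hence $\Sigma_t$ has a density $p$ with respect to $\Pi_{H,1}$.

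Choose $t$ and then $M$ so large that the intensity measure associated with $\min(p,M)$ falls short of $c\lambda$ by total mass at most $\epsilon/(1+\epsilon)$. Put the missing measure on singletons. Add mass at the empty set until the total is $c/(1+\epsilon)$, and normalize.

The result is a random admissible set $\Sigma$ with intensity measure $(1+\epsilon)\lambda$ and density bounded by some $M'\ge1$. By Jensen's inequality,

$$
M'\,\Xi_H(1+z)\ge\mathbb E\prod_{x\in\Sigma}(1+z(x))\ge\exp\Big((1+\epsilon)\int\log(1+z)\,d\lambda\Big).
$$

By (2), condition (A3) holds with $K=\log M'+\lambda(H)$. ∎

The size assumption holds on any compact metric space in which users closer than some fixed distance conflict. This covers the protocol model in every dimension. It also covers SINR constraints on a compact set of individually feasible links, with continuous positive gains and a threshold above one.

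In Corollary 3.2, the number of unsuitable triples depends on the system. In the plane this dependence disappears.

**Corollary 3.3.** *For each $\epsilon\in(0,1)$ there are $n,\tau,b,C$ with the following property. Consider the protocol model with distance $r$ on a bounded Borel set $H\subset\mathbb R^2$. The system is stable with mean delay at most $C$ if either*

*(i) $(1+\epsilon)\lambda$ is supportable when $r$ is replaced by $(1+\epsilon)r$, or*

*(ii) $\lambda$ has a Lebesgue density bounded by $(1-\epsilon)\,2/(\sqrt3r^2)$.*

*Proof.* Scale so that $r=1$, and let the cells be the intersections of $H$ with half-open unit squares. Then (A1) holds. Put $\epsilon_1=\epsilon/3$, and cut each unit square into $N=N(\epsilon)$ equal small squares of diameter at most $\epsilon_1/2$. Following [1], call a family of small squares *guaranteed* if points in different members are always at distance at least one.

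We claim that there is a random guaranteed family $\mathcal S$ with

$$
\mathbb P\{P\in\mathcal S\}=(1+\epsilon_1)\lambda(P)\qquad\text{for each small square }P.
$$

By independent thinning it suffices to obtain "$\ge$". In case (i), take the squares occupied by $\Sigma_t$, defined as in the previous proof, and pass to a subsequential limit in law. In case (ii), take the squares hit by a uniformly shifted triangular lattice of spacing $1+\epsilon_1$, and use $(1+\epsilon_1)^3(1-\epsilon)\le1$.

Any five points in a cell include a pair at distance less than one. Thus $\mathcal S$ has at most four members in each cell, and (A2) holds with $m=4$.

For a box $B$, counting only configurations with one point in each member of $\mathcal S$ in that box gives

$$
\Xi_B(1+z)\ge\prod_{P\in\mathcal S\text{ in }B}\int_P(1+z)\,d\lambda .
$$

Take logarithms and expectations, and apply Jensen's inequality in each square:

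$$
\log\Xi_B(1+z)\ge(1+\epsilon_1)\sum_{P\text{ in }B}\Big(\int_P\log(1+z)\,d\lambda+\lambda(P)\log\lambda(P)\Big).
$$

Since $u\log u\ge-1/e$, inequality (2) gives (A3) with constants $\epsilon_1$ and $K=N+4$. ∎

**Example 3.1.** Let arrivals be uniform on a square of side $L$. By the theorem of Thue and Fejes Tóth [18], an admissible set has at most $(2/(\sqrt3r^2)+o(1))L^2$ points as $L\to\infty$. An arrival density above $2/(\sqrt3r^2)$ is therefore not supportable on large squares. At each smaller density, one choice of parameters gives bounded mean delay on all squares.

## 4 Proof

Assume (A1)–(A3). We first describe the contending users and the local law of the transmitting set. We then show that switches are rare, and finally that the deferring users are served.

For $s\le t$, define

$$
d_t(s,x)=(1-f_t(x))\,\mathbf 1\Big\{t-s\ge b,\ \int_s^tf_u(x)\,du<\frac{t-s}{n}\Big\},
$$

$$
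\zeta_t(s,x)=\exp\Big(-\frac1b\int_s^t\big(f_u(x)+d_u(s,x)\big)\,du\Big).
$$

A contending user that arrived at $(s,x)$ starts at rate $f_t(x)/b$ and switches at rate $d_t(s,x)/b$. Put

$$
z_t(x)=\frac1b\int_0^t\zeta_t(s,x)\,ds,\qquad \ell_t(x)=\frac1b\int_0^td_t(s,x)\zeta_t(s,x)\,ds .
$$

For almost every $t$,

$$
b\,\partial_tz_t=1-f_tz_t-\ell_t,\qquad 0\le f_tz_t+\ell_t\le z_t.\tag{3}
$$

Let $\mathcal G_t$ record the switches, starts and ends of transmissions up to time $t$, with their locations. It does not record arrivals. All the functions above are adapted to this filtration. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal G_t$. The first lemma is proved in Appendix A.

**Lemma 4.1.** *With respect to $(\mathcal G_t)$, starts of contending users have intensity $f_t(x)z_t(x)\lambda(dx)$, and switches have intensity $\ell_t(x)\lambda(dx)$. This remains true if each user's packet length and future clock rings are revealed when it stops contending. The mean number of contending users at time $t$ is $b\,\mathbb Ez_t(H)$.*

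The two rules of the protocol give the following bounds, which hold for every backlog.

**Lemma 4.2.**

*(a) We have $\zeta_t(s,x)\le e^{-(t-s-b)^+/(nb)}$. Consequently $z_t\le n+1$ and $|\partial_tz_t|\le n/b$.*

*(b) At most $m$ deferring users start in a given cell during an interval $(t,t+\tau]$.*

*Proof.* (a) Let $t'$ be the supremum of the times $u\in[s,t]$ at which the indicator in $d_u(s,x)$ vanishes. By continuity, $\int_s^{t'}f_u(x)\,du\ge(t'-s-b)/n$. On $(t',t]$ we have $f+d=1$. This proves the bound on $\zeta$. Integration and (3) give the other two bounds.

(b) Of any two such users, the later one was free just after the earlier one started. The pair is therefore admissible, and (A2) applies. ∎

Fix a center $o$ and write $B_j=B_j(o)$. A law on admissible configurations in $B_{j+1}$ is called *$(z,j)$-Gibbs* if, given the part $\xi$ outside $B_j$, the part in $B_j$ has law proportional to $F(\xi+S)\,\Pi_{B_j,z}(dS)$. The next lemma is proved in Appendix B.

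**Lemma 4.3.** *Given $m,n$, an integer $R\ge1$ and $\eta>0$, there are $\tau$ and $b_0$, depending only on these four numbers, such that the following holds for $b\ge b_0$. For all $t$, all $o$ and $1\le j\le R$, the law*

$$
\frac1\tau\int_t^{t+\tau}\mathbb P_t\{S_u|_{B_{j+1}}\in\cdot\,\}\,du
$$

*is almost surely within total variation distance $\eta$ of a $(z_t,j)$-Gibbs law.*

We need three properties of Gibbs laws.

**Lemma 4.4.** *Let $j\ge1$ and let $S$ have a $(z,j)$-Gibbs law. Put $w=\log(1+z)$ and $A=\mathbb E\int_{B_j}w(x)z(x)F(S+x)\,\lambda(dx)$. Then*

*(a) $A\ge(1+\epsilon)\int_{B_{j-1}}w\,d\lambda-(K+m)|B_j|$;*

*(b) $2A\ge\log\int_{B_{j-1}}wz\,d\lambda-m|B_j|$;*

*(c) $\mathbb P\{S(B_j)=0\}\ge e^{-z(B_j)}$.*

*Proof.* It suffices to prove the bounds conditionally on $\xi$. Let $\Xi^\xi=\int F(\xi+S)\,\Pi_{B_j,z}(dS)$. The box $B_j$ is empty with probability $1/\Xi^\xi$, which gives (c).

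By (1), $A=\mathbb E\sum_{x\in S|_{B_j}}w(x)$. Since $ze^{-w}\le1$, Jensen's inequality gives

$$
e^{-A}\le\mathbb E\prod_{x\in S|_{B_j}}e^{-w(x)}\le e^{m|B_j|}/\Xi^\xi.\tag{4}
$$

By (A1), any admissible configuration in $B_{j-1}$ can be added to $\xi$, one point at a time. Hence $\Xi^\xi\ge\Xi_{B_{j-1}}(z)$, and (a) follows from (4) and (A3).

Restricting the definition of $A$ to the event that $B_j$ is empty gives $A\,\Xi^\xi\ge\int_{B_{j-1}}wz\,d\lambda$. Together with (4) and $A\le e^A$, this proves (b). ∎

**Choice of constants.** Put

$$
q=\frac{1+\epsilon/2}{1+\epsilon},\qquad\rho=\sqrt q,\qquad\epsilon'=\frac{\epsilon}{2+\epsilon},\qquad C_0=1+\sum_{j\ge0}q^j\big((K+m)|B_{j+1}|+1\big).
$$

Choose an integer $R_0\ge0$ with $\sum_{j>R_0}\rho^j|B_j|\le1/4$. Then choose $v_0\ge4$ with

$$
\epsilon'q^{R_0+1}\Big(\frac12\log\frac{(1-q)v_0}{2}-\frac m2|B_{R_0+1}|-1\Big)\ge C_0+3.\tag{5}
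$$

None of these constants depends on the protocol parameters. Now set

$$
Z_0=9m+\frac{v_0+4}{q},\qquad n=3e^{Z_0},\qquad C_1=m(n+1)\log(n+2)\sum_{j\ge0}q^j|B_j|.
$$

Choose $R\ge R_0+1$ with $m\log(n+2)\sum_{j\ge R}q^j|B_j|\le1$, and put

$$
\eta=\big(m|B_R|(n+1)\log(n+2)\big)^{-1}\le1/n.
$$

Take $\tau$ from Lemma 4.3. Only $b$ remains to be chosen. In the rest of this section, $o(\cdot)$ refers to $b\to\infty$, uniformly over systems satisfying (A1)–(A3), cells, times and histories.

**The first Lyapunov function.** Let $\Phi(z)=(1+z)\log(1+z)-z$. Then $\Phi'(z)=\log(1+z)$ and $(z-1)^+\le\Phi(z)\le z\log(1+z)$. With $w_t=\log(1+z_t)$, define

$$
V_o(t)=\sum_{j\ge0}q^j\int_{B_j(o)}\Phi(z_t)\,d\lambda,\qquad \phi_o(t)=\sum_{j\ge0}q^j\int_{B_j(o)}w_t(1-f_tz_t)\,d\lambda.
$$

By (3) and Lemma 4.2(a),

$$
bV_o'\le\phi_o,\qquad \max\big(V_o,\ |bV_o'|,\ |\phi_o|\big)\le C_1.\tag{6}
$$

Call $o$ *critical* at time $t$ if $V_o(t)\ge v_0$ and $V_l(t)\le2\rho^{-|l-o|}V_o(t)$ for all $l\in\mathbb Z^2$.

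**Lemma 4.5.** *For large $b$, if $o$ is critical at time $t$, then $\mathbb E_t\,\tau^{-1}\int_t^{t+\tau}\phi_o(u)\,du\le-2$.*

*Proof.* Put

$$
W_j=\int_{B_j}w_t\,d\lambda,\qquad A_j=\mathbb E_t\,\frac1\tau\int_t^{t+\tau}\!\!\int_{B_j}w_tz_tf_u\,d\lambda\,du\ge0.
$$

Since $|z_u-z_t|\le n\tau/b$, the expression in the lemma equals $\sum_jq^j(W_j-A_j)+o(1)$.

For $1\le j\le R$, the inner integral in $A_j$ is a function of $S_u|_{B_{j+1}}$ with values in $[0,1/\eta]$. By Lemma 4.3, $A_j$ is within one of its value under a Gibbs law. Lemma 4.4(a) and the choice of $R$ therefore give

$$
\sum_jq^jW_j\le1+\sum_{j<R}q^j\,\frac{A_{j+1}+(K+m)|B_{j+1}|+1}{1+\epsilon}\le C_0+(1-\epsilon')\sum_jq^jA_j.
$$

The expression in the lemma is thus at most $C_0-\epsilon'q^{R_0+1}A_{R_0+1}+o(1)$.

We have $\int_{H_l}\Phi(z_t)\,d\lambda\le V_l(t)$. Since $o$ is critical, the terms with $j>R_0$ contribute at most $2V_o\sum_{j>R_0}\rho^j|B_j|\le V_o/2$ to $V_o$. Consequently

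$$
\int_{B_{R_0}}w_tz_t\,d\lambda\ge\int_{B_{R_0}}\Phi(z_t)\,d\lambda\ge(1-q)v_0/2.
$$

Lemma 4.4(b) and (5) now give $\epsilon'q^{R_0+1}A_{R_0+1}\ge C_0+3$, which proves the lemma. ∎

It follows that, from any history, the local attempt intensity falls below $Z_0$. This level is much lower than the cap in Lemma 4.2. Put $\kappa=\lceil C_1^3\rceil/C_1$.

**Lemma 4.6.** *For every $k$ and $t\ge s+\kappa b$, we have $\mathbb P_s\{z_t(B_1(k))>Z_0\}=o(1)$.*

*Proof.* Let $M(u)=\max_o\rho^{|o-k|}V_o(u)$ and $\Delta=b/C_1$. By (6), each $V_o$, and hence $M$, changes by at most one during a time step of length $\Delta$. We claim that, with $\mathbb P_u$-probability $1-o(1)$,

$$
M(u+\Delta)\le\max\{M(u)-C_1^{-2},\ v_0+4\}.\tag{7}
$$

This is certain if $M(u)<v_0+3$. Otherwise, call $o$ *leading* if $\rho^{|o-k|}V_o(u)\ge M(u)-2$. A leading index has $\rho^{|o-k|}\ge1/C_1$, so the number of leading indices is bounded independently of $b$.

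Throughout the step, a leading index satisfies

$$
\rho^{|o-k|}V_o\ge M(u)-3\ge\max\{v_0,\ (M(u)+1)/2\}.
$$

Hence, throughout the step and for all $l$,

$$
V_l\le\rho^{-|l-k|}(M(u)+1)\le2\rho^{-|l-o|}V_o,
$$

so $o$ stays critical. By Lemmas 4.5 and A.1, with probability $1-o(1)$ every leading index has $\int_u^{u+\Delta}\phi_o\le-\Delta$. By (6), its value $V_o$ then drops by at least $1/C_1$, and $\rho^{|o-k|}V_o$ drops by at least $C_1^{-2}$. Every other index ends the step with $\rho^{|o-k|}V_o\le M(u)-1$. This proves (7).

Apply (7) to the $\lceil C_1^3\rceil$ steps ending at $t$. Since $M\le C_1$, we get $M(t)\le v_0+4$ with probability $1-o(1)$. On that event, $z\le1+\Phi(z)$ gives $z_t(B_1(k))\le9m+V_k(t)/q\le Z_0$. ∎

We can now show that switches are rare.

**Lemma 4.7.** *Given $\mathcal G_s$, the expected number of switches in a cell during $(s,s+b^2]$ is $o(b^2)$.*

*Proof.* Let $\chi_u=\mathbf 1\{S_u(B_1(k))=0\}$. By (A1), $f_u\ge\chi_u$ on $H_k$. Whenever $z_u(B_1(k))\le Z_0$, Lemmas 4.3 and 4.4(c) give

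$$
\mathbb E_u\,\frac1\tau\int_u^{u+\tau}\chi_v\,dv\ge e^{-Z_0}-\eta\ge\frac2n.
$$

Take $s'\ge s+\kappa b$ and $t\ge s'+b$, and divide $[s',t]$ into blocks of length $\tau$. By Lemma 4.6, the expected fraction of blocks that begin with $z_u(B_1(k))>Z_0$ is $o(1)$. Lemma A.1 and Markov's inequality then give

$$
\mathbb P_s\Big\{\int_{s'}^t\chi_u\,du<\frac{t-s'}n\Big\}=o(1).\tag{8}
$$

By Lemmas 4.1 and 4.2(a), the intensity of switches in $H_k$ at time $t$ is at most

$$
\frac mb\int_0^{(t-b)^+}\mathbf 1\Big\{\int_{s'}^t\chi_u\,du<\frac{t-s'}n\Big\}\,e^{-(t-s'-b)/(nb)}\,ds'.
$$

Integrate over $t\in(s,s+b^2]$. By (8), arrival times $s'\ge s+\kappa b$ contribute $o(b^2)$ in conditional expectation. Writing $a=t-s'$, the earlier arrival times contribute at most

$$
\frac mb\int_b^\infty(a+\kappa b)\,e^{-(a-b)/(nb)}\,da=mn(1+n+\kappa)\,b.\qquad∎
$$

In contrast, deferring users are served at a rate that does not vanish as $b$ grows.

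**Lemma 4.8.** *There is $c_0>0$, depending only on $m,n,\tau$, with the following property. If a deferring user waits in $H_k$ at time $u$, then with $\mathbb P_u$-probability at least $c_0$ some deferring user in $B_1(k)$ starts during $(u,u+\tau+2]$.*

*Proof.* With probability at least $(1-e^{-1})^{9m+1}$, all transmissions in progress in $B_1(k)$ end by time $u+1$, and the given user's clock rings in $(u+\tau+1,u+\tau+2]$.

Condition on this event. By Lemma 4.1 for the enlarged filtration, with probability at least $e^{-9m(n+1)(\tau+2)}$ no contending user starts in $B_1(k)$ during $(u,u+\tau+2]$. In that case either a deferring user of $B_1(k)$ starts before the ring, or the box has been silent for more than $\tau$ and the given user starts at the ring. ∎

**Proof of Theorem 3.1.** Put $J=c_0\lfloor b^2/(\tau+2)\rfloor$. Fix $b$ so large that the expectation in Lemma 4.7 is at most $(J-1)/9$. This choice, and all constants below, depend only on $m,K,\epsilon$.

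Let $D_k$ be the number of deferring users waiting in $H_k$. Write $l\sim k$ if $|l-k|\le1$, and define the second Lyapunov function

$$
Q=\sum_k\sum_{l\sim k}D_kD_l.
$$

During a period $(s,s+b^2]$, let $\alpha_k$ count the switches in $H_k$, and let $\sigma_k$ count the starts of deferring users there. With $D_k=D_k(s)$,

$$
Q(s+b^2)-Q(s)\le2\sum_kD_k\sum_{l\sim k}(\alpha_l-\sigma_l)+9\sum_k(\alpha_k^2+\sigma_k^2).
$$

If $\sigma_k<D_k$, a deferring user waits in $H_k$ throughout the period. Applying Lemma 4.8 to consecutive intervals of length $\tau+2$, and then Markov's inequality, gives

$$
D_k\,\mathbb E_s\sum_{l\sim k}\sigma_l\ge JD_k\,\mathbb P_s\{\sigma_k<D_k\}\ge J(D_k-\mathbb E_s\sigma_k).
$$

Therefore

$$
\mathbb E_sQ(s+b^2)-Q(s)\le-2\sum_kD_k+\sum_k\mathbb E_s\big(2J\sigma_k+9\sigma_k^2+9\alpha_k^2\big).\tag{9}
$$

Switches in $H_k$ have intensity at most $(n+1)\lambda(H_k)$, and $\lambda(H_k)\le m$. Hence $\mathbb E\alpha_k$ and $\mathbb E\alpha_k^2$ are at most a constant times $\lambda(H_k)$. By Lemma 4.2(b), $\sigma_k^2\le m\lceil b^2/\tau\rceil\sigma_k$. Moreover, summed over periods from time zero, $\sigma_k$ is at most $\alpha_k$. Summing (9) over the first $I$ periods thus gives

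$$
\frac1I\sum_{i<I}\mathbb E\sum_kD_k(ib^2)\le C_2\lambda(H).
$$

Within a period, $D_k$ grows by at most $\alpha_k$. The mean number of contending users is at most $b(n+1)\lambda(H)$. The time-averaged mean number of transmitting users is at most $\lambda(H)$. So the total number $X_t$ of users satisfies

$$
\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EX_u\,du\le C\lambda(H).\tag{10}
$$

It remains to deduce recurrence. By (10), the time-averaged probability that $X_u\le2C\lambda(H)$ has lower limit at least $1/2$.

In the absence of arrivals, a nonempty system has a departure within time $\tau+2$ with probability at least $(1-e^{-1/b})(1-e^{-1})$. Indeed, if nobody is transmitting, a ring of any given waiting user between $\tau$ and $\tau+1$ time units later ensures that someone has started. Hence, from any state with at most $2C\lambda(H)$ users, the system is empty a fixed time later with probability bounded away from zero.

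The time-averaged probability of being empty therefore has a positive lower limit. The cycles between returns to the empty state are i.i.d., and each contains an empty period of mean $1/\lambda(H)$. By the renewal–reward theorem, their mean length is finite. Little's law and (10) bound the mean delay by $C$. ∎

## 5 Concluding remarks

Under the assumptions of Corollary 3.2, idealized carrier sensing by anonymous one-packet users comes arbitrarily close to the capacity of centralized scheduling. In the planar protocol model, it approaches the packing bound with parameters and a delay bound that do not depend on the size of the network.

The parameters produced by the proof are extremely large, and we make no claim about practical delays. We also do not know whether a single protocol of this kind is stable at all subcritical loads in continuous space. Batch arrivals, which [1] allows, general packet lengths and imperfect sensing are not covered.

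The planar arrangement of cells is essential to our proof of Lemma 4.3, through the divergence of $\sum_j1/j$. In higher dimensions Corollary 3.2 still applies, but we obtain no bound that is uniform in the network size.

## A Preliminary results

We use the Mecke equation [19, Theorems 4.1 and 4.4]. For a Poisson process $\mathcal N$ with $\sigma$-finite intensity $\mu$ and measurable $g\ge0$,

$$
\mathbb E\sum_{v\in\mathcal N}g(v,\mathcal N)=\int\mathbb E\,g(v,\mathcal N+v)\,\mu(dv).
$$

The same holds for sums over ordered $i$-tuples of distinct points, with $\mu^{\otimes i}$ in place of $\mu$ and all $i$ points added.

**Proof of Lemma 4.1.** Give each user an independent unit exponential threshold. A user arriving at $(s,x)$ stops contending when $-\log\zeta_t(s,x)$ exceeds its threshold. It then starts if it is free, and switches otherwise. Together with independent packet lengths and deferring clocks, this constructs the system from a marked Poisson process.

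Adding one user to this process changes nothing recorded by either filtration before that user stops contending. Up to that time, its function $\zeta$ and every predictable process can be computed in the system without it. The threshold is independent of that system.

For predictable $g\ge0$, apply the Mecke equation and integrate over the threshold. The expected sum of $g(t,x)$ over starts of contending users is

$$
\mathbb E\int_H\int_0^\infty\!\!\int_s^\infty g(t,x)\,\frac{f_t(x)}b\,\zeta_t(s,x)\,dt\,ds\,\lambda(dx)=\mathbb E\int_0^\infty\!\!\int_Hg(t,x)f_t(x)z_t(x)\,\lambda(dx)\,dt.
$$

This is the stated intensity. For switches, replace $f_t(x)$ by $d_t(s,x)$ on the left. Finally, the added user is still contending at time $t$ with conditional probability $\zeta_t(s,x)$, which gives the last assertion. ∎

**Lemma A.1.** *Let $\phi$ be progressively measurable with $|\phi|\le c$, and put $\psi(u)=\mathbb E_u\,\tau^{-1}\int_u^{u+\tau}\phi(v)\,dv$. For $s\le t$ and $I=\lfloor(t-s)/\tau\rfloor$,*

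$$
\mathbb E_s\Big|\int_s^t\phi(u)\,du-\tau\sum_{i<I}\psi(s+i\tau)\Big|\le c\tau(\sqrt I+1).
$$

*Proof.* The differences over the $I$ complete blocks are martingale increments with conditional variances at most $c^2\tau^2$. The remaining interval contributes at most $c\tau$. ∎

## B Proof details

### B.1 Proof of Lemma 4.3

We follow the strategy of Holley and Stroock [15], comparing entropy production inside a box with the flux through its outer layer. Here the argument must allow for a continuum of locations, hard constraints, a finite time window and interference from deferring users.

Condition on $\mathcal G_t$ throughout, and let $U$ be an independent uniform time in $[t,t+\tau]$. Let $L>R+1$ be an integer to be chosen. Put

$$
y=z_t+\tau/b,\qquad Y=m(n+2),\qquad\Pi_j=\Pi_{B_j,y}.
$$

We write $y(dx)$ for $y(x)\lambda(dx)$. Then $y(H_k)\le Y$, and $0\le y-z_u\le(n+1)\tau/b$ for $u\in[t,t+\tau]$.

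**Step 1: the disturbance is small.** Let $S'_u$ consist of the users in $S_u$ that started after time $t$ from the contending mode. This process starts empty, and its points die at rate one. By Lemma 4.1, its birth intensity is $\beta_u(x)\,y(dx)$, where

$$
\beta_u(x)=f_u(x)z_u(x)/y(x)\le F(S'_u+x).
$$

Each cell has at most $m$ transmissions in progress at time $t$. By Lemma 4.2(b), it has at most $m$ starts of deferring users in the window. Thus $S_U$ and $S'_U$ differ on $B_{L+1}$ with probability at most $2m|B_{L+1}|/\tau$. When they agree there, (A1) gives $f_U(x)=F(S'_U+x)$ on $B_L$. Hence

$$
\delta:=\mathbb E\int_{B_L}\big(F(S'_U+x)-\beta_U(x)\big)\,y(dx)\le\frac{2mY|B_{L+1}|^2}{\tau}+\frac{Y|B_L|\tau}{b}.\tag{11}
$$

**Step 2: densities.** The $i$-th factorial moment measure of $S'_u$ is at most $y^{\otimes i}$. To see this, take bounded $g\ge0$, and let $\mu_i(u)$ be the expected sum of $g$ over ordered $i$-tuples of distinct users of $S'_u$. By induction on $i$,

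$$
\mu_i'(u)\le-i\mu_i(u)+i\int g\,dy^{\otimes i},\qquad\mu_i(t)=0,
$$

so $\mu_i\le\int g\,dy^{\otimes i}$. Consequently $S'_U|_{B_j}$ has a density $p_j\le1$ with respect to $\Pi_j$, which vanishes on inadmissible sets.

For $B\subseteq B_j$, let $\iint_B$ denote integration against $\Pi_j(dS)\,y(dx)$ with $x\in B$. The index $j$ will be clear from the integrand. Define the birth flux $a_j$ by

$$
\iint_{B_j}g\,a_j=\mathbb E\int_{B_j}g(S'_U|_{B_j},x)\,\beta_U(x)\,y(dx)
$$

for all bounded $g$. Then $0\le a_j(S,x)\le p_j(S)F(S+x)$. For $1\le j\le L$, (A1) and (11) give

$$
\iint_{B_{j-1}}\big(p_j(S)F(S+x)-a_j(S,x)\big)\le\delta.\tag{12}
$$

With $B_{-1}=\emptyset$, define

$$
h_j(S,x)=\sqrt{a_j(S,x)}-\sqrt{p_j(S+x)},
$$

$$
I_j=\iint_{B_{j-1}}h_j^2,\qquad G_j=\iint_{B_j\setminus B_{j-1}}h_j^2,\qquad\bar G_j=\sum_{i=0}^jG_i.
$$

For $i<j$ and $x\in B_i$, the functions $a_i(\cdot,x)$ and $p_i(\cdot+x)$ are obtained from those with index $j$ by integrating out the points outside $B_i$. By the Cauchy–Schwarz inequality, $\int h_i^2\,d\Pi_i\le\int h_j^2\,d\Pi_j$.

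Also, (1) and the first moment bound give $\iint_B(a_j+p_j(S+x))\le2y(B)$. The outer layer of $B_j$ has $8j$ cells. Thus, for $j\ge1$,

$$
\bar G_{j-1}\le I_j,\qquad G_j\le16jY.\tag{13}
$$

**Step 3: entropy balance.** Fix $1\le j\le L$ and $0<\theta\le e^{-Y|B_L|}$. Apply Dynkin's formula to $g=\log(p_j+\theta)$, using (1) for the deaths. Since $g$ takes values in $[\log\theta,\log2]$,

$$
\iint_{B_j}\big(a_j(S,x)-p_j(S+x)\big)\big(g(S+x)-g(S)\big)\ge-\frac{\log(2/\theta)}\tau.\tag{14}
$$

If $F(S+x)=0$, both the integrand and $h_j$ vanish. For the other pairs, write

$$
\hat a=a_j(S,x)+\theta,\qquad P=p_j(S)+\theta,\qquad P'=p_j(S+x)+\theta.
$$

Then $\hat a\le P$, and the integrand is $(\hat a-P')\log(P'/P)$. We bound it in two ways.

First, the integrand is positive only if $\hat a<P'<P$. In that case, $\log v\le\sqrt v$ gives

$$
(P'-\hat a)\log\frac P{P'}\le2\sqrt P\,\big(\sqrt{P'}-\sqrt{\hat a}\big)\le2\sqrt P\,|h_j|.
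$$

By the choice of $\theta$, we have $\iint_{B_j\setminus B_{j-1}}P\le16jY$. The outer layer therefore contributes at most $8\sqrt{jYG_j}$ to (14).

Second, the inequality $(P-P')\log(P/P')\ge4(\sqrt P-\sqrt{P'})^2$ bounds the integrand by

$$
-4\big(\sqrt P-\sqrt{P'}\big)^2+(P-\hat a)\log(2/\theta).
$$

Moreover, $|h_j|\le\sqrt{P-\hat a}+|\sqrt P-\sqrt{P'}|+\sqrt\theta$. Hence the integrand is at most

$$
-h_j^2+\big(3+\log(2/\theta)\big)(P-\hat a)+3\theta.
$$

We use this bound for $x\in B_{j-1}$. Together with (12) and (14), the two bounds give

$$
I_j\le8\sqrt{jYG_j}+\omega\qquad(1\le j\le L),\tag{15}
$$

where

$$
\omega=\frac{\log(2/\theta)}\tau+\big(3+\log(2/\theta)\big)\delta+3\theta\,Y|B_L|\,e^{Y|B_L|}.
$$

**Step 4: entropy production near the center is small.** Given $\gamma>0$, choose $L$ with

$$
\sum_{j=R+2}^L\frac1{320jY}\ge\frac1\gamma.
$$

By (11), we can then choose $\theta$ small, $\tau$ large and $b_0$ large, in that order, so that $\omega\le\gamma/2$ for all $b\ge b_0$. In particular, $\delta\le\gamma$.

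Suppose that $\bar G_{R+1}>\gamma$. For $R+2\le j\le L$, (13) and (15) give

$$
\bar G_{j-1}\le16\sqrt{jYG_j}\le64jY.
$$

It follows that $\bar G_j\ge\bar G_{j-1}+\bar G_{j-1}^2/(256jY)$, and so

$$
\frac1{\bar G_{j-1}}-\frac1{\bar G_j}\ge\frac1{256jY+\bar G_{j-1}}\ge\frac1{320jY}.
$$

Summing over $j$ gives $1/\bar G_{R+1}\ge1/\gamma$, a contradiction. Hence $\bar G_{R+1}\le\gamma$, and (15) yields

$$
I_j\le8\sqrt{(R+1)Y\gamma}+\gamma\qquad(1\le j\le R+1).\tag{16}
$$

**Step 5: comparison with a Gibbs law.** Fix $1\le j\le R$ and write $p=p_{j+1}$. By (12) and the Cauchy–Schwarz inequality,

$$
\Gamma:=\iint_{B_j}F(S+x)\,|p(S+x)-p(S)|\le\delta+2\sqrt{y(B_j)\,I_{j+1}}.\tag{17}
$$

Write an admissible configuration in $B_{j+1}$ as $S=\xi+x_1+\dots+x_i$, where $\xi$ is its part outside $B_j$. Bound $|p(S)-p(\xi)|$ by adding the points $x_l$ one at a time.

In the $l$-th term, integrating out $x_{l+1},\dots,x_i$ costs at most a factor $y(B_j)^{i-l}$. Since $i!\ge(l-1)!\,(i-l)!$, summing over $i\ge l\ge1$ gives

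$$
\int\big|p(S)-F(S)p(\xi)\big|\,\Pi_{j+1}(dS)\le e^{y(B_j)}\,\Gamma.\tag{18}
$$

Now replace $\Pi_{j+1}$ by the smaller measure $\Pi_{B_{j+1},z_t}$ in $F(S)p(\xi)\,\Pi_{j+1}(dS)$. Since $p\le1$, this removes mass at most

$$
e^{y(B_{j+1})}-e^{z_t(B_{j+1})}\le e^{Y|B_{R+1}|}\,m|B_{R+1}|\,\tau/b.
$$

The resulting measure, once normalized, is $(z_t,j)$-Gibbs. Finally, $S_U$ and $S'_U$ differ on $B_{j+1}$ with probability at most $2m|B_{L+1}|/\tau$.

Choose $\gamma$ small in terms of $m,n,R,\eta$. Then choose $L,\theta,\tau,b_0$ as in Step 4, taking $\tau$ and then $b_0$ large enough to make the last two errors small as well. By (16)–(18), the sum of all errors, including the one from normalization, is at most $\eta$. ∎
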